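# Security exponents with a fixed error correcting code: classical versus quantum side information

Claude

*Autonomous unpublished manuscript*

**Abstract.** For secret key generation, Hayashi derived one exponential decreasing rate of the modified mutual information for an arbitrary fixed error correcting code and another for a random code. We study the largest exponent that can be guaranteed for every fixed code. For i.i.d. bits, every fixed code attains the best known random-code exponent in two cases: arbitrary codes when the bit is uniform and Eve receives it through a symmetric qubit channel, and linear codes when Eve is classical. Above the critical rate this is the exact worst-case exponent. The statement on linear codes fails for a quantum Eve. We construct six-dimensional side information for which, at suitable rates, a linear code has a strictly smaller exponent whatever hash function is used. For arbitrary codes, i.i.d. bits and a classical Eve, we determine the worst-case exponent at high rates by a new conditional Rényi entropy. Finally, for one source of pairs of bits and one pair of rates, Hayashi's fixed-code exponent is exact and is half of the random-code exponent.

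## I. Introduction

### A. Overview

Secret key generation usually has two steps. Alice first publishes a message $S$, typically a syndrome of her string $A^n$, so that Bob can correct his errors. Both parties then hash $A^n$ to a key. In practice the hash function is random, while the code is fixed because it is chosen for its decoder.

Hayashi [1, Sec. VII] evaluated the modified mutual information between the key and Eve's system $(S,E^n)$. Let $r$ be the message rate, $R$ the key rate, and $\bar R:=r+R$. He obtained the exponents
$$\mathsf e_{\rm G}(\bar R)=\max_{0\le s\le1}\frac s2\big(H^{\rm G}_{1+s}(A|E)-\bar R\big),\qquad \mathsf e_{\rm H}(\bar R)=\max_{0\le s\le1}\frac s{2-s}\big(H^{\rm P}_{1+s}(A|E)-\bar R\big).$$
The first holds for every fixed linear code, whereas the second was shown only for a random code. Here $H^{\rm G}$ and $H^{\rm P}$ are the Petz conditional entropies with and without optimization over Eve's state.

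Later work improves both bounds. Write $H_\alpha^\uparrow$ and $H_\alpha$ for the sandwiched conditional entropies with and without that optimization. By [2], [3], a random code attains
$$\mathsf e_{\rm rand}(\bar R):=\max_{0\le s\le1}s\big(H_{1+s}(A|E)-\bar R\big). \tag{1}$$
Without error correction, (1) is optimal above a critical rate [4], [5]. For a fixed code, the best bound known to us combines [3], [6], [7] and reads
$$\mathsf e_\uparrow(\bar R):=\max_{0\le s\le1}s\big(H^\uparrow_{1/(1-s)}(A|E)-\bar R\big). \tag{2}$$
These can differ by a factor of two. For instance, let Eve observe a uniform bit with crossover probability $0.1$. As $\bar R\to0$, (1) tends to $0.198$ and (2) tends to $0.105$.

The gap would disappear if a message with $N$ values always satisfied
$$H_{1+s}(A^n|S,E^n)\ge H_{1+s}(A^n|E^n)-\log N. \tag{3}$$
Such a chain rule is false for general distributions [9]. We ask when it holds for independent bits, and what the true exponent is when it fails.

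### B. Main results

We prove (3) for $s\in(0,1]$ and independent bits in two cases. The first is an arbitrary message with symmetric qubit side information (Theorem 3). The second is a linear syndrome with arbitrary classical side information (Corollary 6). In both cases every fixed code attains (1), and above the critical rate no larger exponent can be guaranteed (Theorem 11).

We then show that the second case has no general quantum extension. For each $s\in(0,1)$ there is side information of dimension six such that one parity bit lowers $H_{1+s}$ by more than $\log2$. Consequently, at suitable rates, some linear codes miss (1) for every hash function (Theorem 13). This loss is strict, but we do not show that it is large.

For a classical Eve, nonlinear codes can also cause a loss. We determine it at high rates by a single-letter entropy $H^\star_{1+s}$ (Theorems 7 and 12). Lastly, the largest possible loss, a factor of two, occurs for a linear code on pairs of bits, where $\mathsf e_{\rm G}$ is exact (Theorem 16).

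**Table I. Worst-case exponent over fixed codes.**

| Source symbol | Side information | Codes | Exponent | Theorem |
|---|---|---|---|---|
| uniform bit | symmetric qubit | all, or linear | $\mathsf e_{\rm rand}$ | 11 |
| bit | classical | linear | $\mathsf e_{\rm rand}$ | 11 |
| bit | classical | all | $\max_s s(H^\star_{1+s}-\bar R)$ | 12 |
| uniform bit | an example on $\mathbb C^6$ | linear | $<\mathsf e_{\rm rand}$ | 13 |
| an example on $\mathbb F_2^2$ | none | linear | $\mathsf e_{\rm G}=\frac12\mathsf e_{\rm rand}$ | 16 |

The first three rows are achievable at all rates and exact at high rates. The last two concern particular rates.

### C. Relation with other work

The effect of public discussion on Rényi entropy of order 2 was studied by Cachin and Maurer [8]. For the trace distance, the exponent of Dupuis [11] depends only on $H^\uparrow_\alpha$, which obeys the chain rule. It is ensemble-tight without error correction [12]. Hence the present question is specific to the mutual information.

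For a binary symmetric channel and $s=1$, Lemma 4 below can be deduced from the maximum diversity theorem of Leinster and Meckes [10]. That observation was our starting point. Our proofs use a factorization of the channel instead, which also handles other orders, asymmetric sources and noncommuting states.

### D. Organization

Section II fixes the notation and quotes two known results. Section III proves the single-shot chain rules, and Section IV derives the exact exponents. Section V contains the two examples. Three technical lemmas are proved in the appendices.

## II. Preparation

### A. Information quantities

All systems are finite-dimensional and logarithms are natural. For $s>0$ we put $\alpha:=1+s$ and $\theta:=s/\alpha$, and define
$$Q_s(\rho\|\sigma):=\operatorname{Tr}(\sigma^{-\theta/2}\rho\,\sigma^{-\theta/2})^\alpha=\operatorname{Tr}(\rho^{1/2}\sigma^{-\theta}\rho^{1/2})^\alpha .$$
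Since $x^{-\theta}$ is operator convex and operator decreasing, $Q_s$ is convex and decreasing in $\sigma$. For a c-q state $\sum_a|a\rangle\langle a|\otimes\rho_a$ with $\rho_E=\sum_a\rho_a$, let
$$e^{-sH_{1+s}(A|E)}:=\sum_aQ_s(\rho_a\|\rho_E).$$
Minimizing the right side over states in place of $\rho_E$ defines $H^\uparrow_{1+s}$.

The function $\mu(t):=tH_{1+t}(A|E)$ is concave and real analytic, with $\mu'(0)=H(A|E)$. The critical rate is $\mu'(1)$.

For a key $K$ with $M$ values, the modified mutual information is $I'(K|E):=\log M-H(K|E)$. It satisfies
$$I'(K,K'|E)=I'(K'|E)+I'(K|K',E). \tag{4}$$

### B. Worst-case exponents

The symbol $A$ is a bit, except in Subsection V-B. A *code* of rate $r>0$ is a function $S$ of $A^n$ with at most $e^{nr}$ values. For $R>0$, define
$$\mathsf e_{\rm all}(r,R):=\liminf_{n\to\infty}-\frac1n\log\ \max_S\min_fI'(f(A^n)|S,E^n),$$
where $f$ ranges over all functions with $\lfloor nR/\log2\rfloor$ output bits. Restricting $S$ to $\mathbb F_2$-linear maps defines $\mathsf e_{\rm lin}(r,R)\ge\mathsf e_{\rm all}(r,R)$.

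Our lower bounds on these exponents are attained by every universal$_2$ ensemble. Our upper bounds hold even when $f$ is tailored to the code and the source.

### C. Known results

**Proposition 1** ([3, Proposition 3.2]). *For any c-q state, any universal$_2$ ensemble $\{f\}$ with $M$ output values, and $s\in(0,1]$,*
$$\mathrm E_fI'(f(A)|E)\le s^{-1}M^se^{-sH_{1+s}(A|E)}.$$

**Proposition 2** ([4, Theorem 2]). *For any c-q state and any sequence of functions $f_n$ with output rate $R$,*
$$\limsup_{n\to\infty}-\tfrac1n\log I'(f_n(A^n)|E^n)\le\sup_{t\ge0}\big(\mu(t)-tR\big).$$

We use Proposition 2 only when $\mu$ is not linear and $R=\mu'(s)$ for some $s>0$. The right side is then $\mu(s)-sR$, and it is continuous at $R$. Since discarding key bits does not increase $I'$, the output length may deviate by $o(n)$ bits.

Applying Proposition 1 to the pair of syndrome and key, and using (4), gives (1). The bound (2) follows from Proposition 1, the relation $H_{1+s}\ge H^\uparrow_{1/(1-s)}$ [6], and the validity of (3) for $H^\uparrow$ [7]. Putting $s=t/(1+t)\ge t/2$ in (2), we find
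$$\tfrac12\mathsf e_{\rm rand}(\bar R)\le\mathsf e_\uparrow(\bar R)\le\mathsf e_{\rm all}(r,R)\le\mathsf e_{\rm lin}(r,R). \tag{5}$$

## III. Fixed error correction: Single-shot case

In this section, a *message* is any variable $S$ with $N$ values generated from $A^n$ by a stochastic map. We write $|a|$ for the Hamming weight of $a$.

### A. Symmetric qubit side information

We call $(A,E)$ a *symmetric qubit source* if $A$ is a uniform bit and Eve's state given $A=a$ is
$$\bigoplus_jp_j\,\mathsf Z^a\tau_j\mathsf Z^a ,$$
where the $\tau_j$ are arbitrary qubit states and $\mathsf Z=\mathrm{diag}(1,-1)$. This class contains all classical binary-input symmetric channels. It also contains the environment of a qubit Pauli channel [1, Sec. VIII], even if Alice adds random bit flips to her data.

**Theorem 3.** *For $n$ independent symmetric qubit sources, every message satisfies (3) for all $s\in(0,1]$.*

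The theorem rests on the optimality of the uniform input among all inputs, including correlated ones.

**Lemma 4.** *For qubit states $\tau_1,\dots,\tau_n$, put $W_a:=\bigotimes_i\mathsf Z^{a_i}\tau_i\mathsf Z^{a_i}$ and $\sigma:=2^{-n}\sum_aW_a$. For any distribution $w$ on $\mathbb F_2^n$, with $\bar W:=\sum_aw_aW_a$, and any $s\in(0,1]$,*
$$\sum_aw_aQ_s(W_a\|\bar W)\le Q_s(W_0\|\sigma).$$

Its proof uses the following inequality, shown in Appendix A.

**Lemma 5.** *Let $s\in(0,1]$, and let $\Omega>0$ be a matrix with diagonal part $\hat\sigma$. Then*
$$\operatorname{Tr}\big[\hat\sigma^{-\theta/2}\Omega\hat\sigma^{-\theta/2}\,(\hat\sigma^{\theta/2}\Omega^{-\theta}\hat\sigma^{\theta/2})^\alpha\big]\le\operatorname{Tr}\hat\sigma^{1/\alpha}.$$

*Proof of Lemma 4.* If $\tau_i$ has a zero diagonal entry, the $i$-th qubit is in a fixed pure state and can be dropped. Otherwise we approximate $\tau_i$ by mixtures of itself and its diagonal part. This keeps $\sigma$ fixed, and $Q_s$ is lower semicontinuous. So we may assume $\tau_i>0$.

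*Step 1: factorization of one qubit.* Take $n=1$ and $\sigma=\mathrm{diag}(\sigma_0,\sigma_1)$, labelled so that $\sigma_0\ge\sigma_1$. Put $\tilde W_a:=\sigma^{-\theta/2}W_a\sigma^{-\theta/2}$. Its diagonal entries are $d_z:=\sigma_z^{1/\alpha}$.

Let $\kappa x-\nu$ be the chord of $x^\alpha$ through the two eigenvalues of $\tilde W_a$, or the tangent if they coincide. Then
$$\tilde W_a^\alpha=\kappa\tilde W_a-\nu I,\qquad\kappa>0,\quad\nu\ge0. \tag{6}$$
The diagonal entries of $\tilde W_a^\alpha$ are $\gamma_zd_z$, where $\gamma_z:=\kappa-\nu/d_z$. Thus $0<\gamma_1\le\gamma_0\le\kappa$. With $\beta:=\gamma_1/\gamma_0$ and $\zeta:=\sqrt{\gamma_1/\kappa}$, define $\Lambda:M_2\oplus\mathbb C\to M_2$ by
$$\Lambda(X\oplus x):=\begin{pmatrix}\beta X_{00}+(1-\beta)x&\zeta X_{01}\\ \zeta X_{10}&X_{11}\end{pmatrix}.$$
This map is unital. It is completely positive because $\zeta^2\le\beta\le1$. Next define
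$$\omega_a:=\begin{pmatrix}\sigma_0&(W_a)_{01}/\zeta\\(W_a)_{10}/\zeta&\sigma_1\end{pmatrix}\oplus\sigma_0,\qquad\hat\sigma:=\sigma\oplus\sigma_0,\qquad\Gamma:=\gamma_1I_2\oplus(\gamma_0-\gamma_1).$$
Comparison of the entries gives
$$\Lambda(\omega_a)=W_a,\qquad\Lambda(\hat\sigma^{\theta/2}X\hat\sigma^{\theta/2})=\sigma^{\theta/2}\Lambda(X)\sigma^{\theta/2},\qquad\Lambda^\dagger(\tilde W_a^\alpha)=\Gamma\,\hat\sigma^{-\theta/2}\omega_a\hat\sigma^{-\theta/2}. \tag{7}$$
The last identity shows that $\omega_a>0$. Indeed, the $2\times2$ block of $\Lambda^\dagger(X)$ has positive diagonal entries and determinant at least $\beta\det X$ when $X>0$.

*Step 2: tensor products.* For general $n$, we use the same symbols for the tensor products of these objects, so (7) still holds. Put
$$\Omega:=\sum_aw_a\omega_a,\qquad Y:=\hat\sigma^{\theta/2}\Omega^{-\theta}\hat\sigma^{\theta/2}.$$
Then $\bar W=\Lambda(\Omega)$. The functions $x^{-\theta}$ and $x^\alpha$ are operator convex. Hence the Choi–Davis form of Jensen's inequality [13] gives
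$$\sigma^{\theta/2}\bar W^{-\theta}\sigma^{\theta/2}\le\Lambda(Y),\qquad\Lambda(Y)^\alpha\le\Lambda(Y^\alpha).$$
Together with the Araki–Lieb–Thirring inequality, these yield
$$Q_s(W_a\|\bar W)\le\operatorname{Tr}\big(\tilde W_a^{1/2}\Lambda(Y)\tilde W_a^{1/2}\big)^\alpha\le\operatorname{Tr}\tilde W_a^\alpha\Lambda(Y)^\alpha\le\operatorname{Tr}\Lambda^\dagger(\tilde W_a^\alpha)Y^\alpha .$$
Averaging over $w$ and using (7), we obtain
$$\sum_aw_aQ_s(W_a\|\bar W)\le\operatorname{Tr}\big[\Gamma\,\hat\sigma^{-\theta/2}\Omega\hat\sigma^{-\theta/2}Y^\alpha\big].$$
All matrices on the right have the same $2^n$ diagonal blocks, and $\Gamma$ is a nonnegative scalar on each block. The diagonal part of $\Omega$ is $\hat\sigma$. Lemma 5, applied in each block, bounds the right side by $\operatorname{Tr}\Gamma\hat\sigma^{1/\alpha}$. Taking the trace of the last identity in (7) shows that this equals $\operatorname{Tr}\tilde W_0^\alpha=Q_s(W_0\|\sigma)$. ∎

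*Proof of Theorem 3.* The labels $j$ are classical and independent of $(A^n,S)$. Both $e^{-sH_{1+s}(A^n|S,E^n)}$ and $e^{-sH_{1+s}(A^n|E^n)}$ are averages over these labels, so we may fix them.

For a value $c$ of $S$, put $\bar W_c:=\sum_aP(a|c)W_a$. Since $P(a|c)\le2^{-n}/P(c)$, Lemma 4 gives
$$e^{-sH_{1+s}(A^n|S,E^n)}=\sum_cP(c)\sum_aP(a|c)^{1+s}Q_s(W_a\|\bar W_c)\le2^{-ns}Q_s(W_0\|\sigma)\sum_cP(c)^{1-s}.$$
The last sum is at most $N^s$, and $2^{-ns}Q_s(W_0\|\sigma)=e^{-sH_{1+s}(A^n|E^n)}$. ∎

### B. Classical side information and linear codes

For a linear code, no symmetry of the source is needed.

**Corollary 6.** *Let $(A_i,E_i)$ be independent pairs with $A_i\in\mathbb F_2$ and $E_i$ classical. Every linear message $S=LA^n$ satisfies (3) for all $s\in(0,1]$.*

*Proof.* Take independent uniform bits $U_i$ and put $A_i':=A_i+U_i$. Then $A_i'$ with side information $(E_i,U_i)$ is a symmetric qubit source. Here $E_i$ is the label $j$, and $U_i$ is stored in the basis $|\pm\rangle$.

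Given $U^n$, the pairs $(A'^n,LA'^n)$ and $(A^n,LA^n)$ differ by a known shift in each component. Moreover $U^n$ is independent of $(A^n,E^n)$. Hence Theorem 3 for the message $LA'^n$ is the desired inequality. ∎

### C. Classical side information and general codes

Let $P(a,y)$ be the joint distribution of a bit $A$ and a classical $E$. For $x>0$ and $s\in(0,1]$, define
$$q_x(a|y):=\frac{x^aP(a,y)}{P(0,y)+xP(1,y)},\qquad G_s(x):=\sum_{a,y}P(a,y)\,q_x(a|y)^s,$$
$$H^\star_{1+s}(A|E):=-\frac1s\log\sup_{x>0}G_s(x). \tag{8}$$
Thus $q_x$ is the posterior that Eve would compute from a different prior on $A$. Hölder's inequality and the choice $x=1$ give, respectively,
$$H^\uparrow_{1/(1-s)}\le H^\star_{1+s}\le H_{1+s}.$$

**Theorem 7.** *For $n$ i.i.d. copies of a bit with classical side information, every message satisfies*
$$H_{1+s}(A^n|S,E^n)\ge nH^\star_{1+s}(A|E)-\log N,\qquad s\in(0,1].$$

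We prepare two lemmas. The first is shown in Appendix B.

**Lemma 8.** *Assume $H(A|E)>0$ and $s\in(0,1)$. Then $G_s$ has exactly one stationary point $x_s$. It is the maximizer and depends smoothly on $s$.*

**Lemma 9.** *Let $(u,q)\in[0,1]^2$ be a finitely supported random pair with $\mathrm Eu=\mathrm Eq$. Assume that for some $q_0$ one of the relations $u=q$, $\;u<q\le q_0$, $\;u>q\ge q_0$ always holds. For $w:\mathbb F_2^n\to[0,\infty)$, put*
$$F(z):=\sum_aw(a)\prod_iz_i^{a_i}(1-z_i)^{1-a_i}.$$
*Then $n$ independent copies satisfy $\mathrm E[F(u^n)/F(q^n)]\le1$, where terms with $F(q^n)=0$ are omitted.*

*Proof.* We first construct a variable $v\in[0,1]$ with
$$\mathrm E[v|u,q]=q,\qquad\mathrm E[u|v]=v. \tag{9}$$
These conditions are preserved under mixtures of joint laws. Since $\mathrm E(u-q)=0$, the law of $(u,q)$ is a mixture of point masses with $u=q$ and two-point laws on which $u-q$ takes both signs and has mean zero. For a point mass, take $v=q$.

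A two-point law has values $u_-<q_-\le q_+<u_+$ and a common mean $\bar u$. Hence $q-\bar u=\lambda^2(u-\bar u)$ for some $\lambda\in[0,1)$. Let $u'$ equal $u$ with probability $\lambda$, and be an independent copy of $u$ otherwise. Then $v:=\bar u+\lambda(u'-\bar u)$ satisfies (9).

By approximation we may assume $w>0$. Take independent copies of $(u,q,v)$. Since $F$ is affine in each variable, (9) gives
$$\mathrm E[F(v^n)|u^n,q^n]=F(q^n),\qquad\mathrm E[F(u^n)|v^n]=F(v^n).$$
Convexity of $1/x$ now yields $\mathrm E[F(u^n)/F(q^n)]\le\mathrm E[F(u^n)/F(v^n)]=1$. ∎

*Proof of Theorem 7.* The case $H(A|E)=0$ is trivial. The case $s=1$ follows by letting $s\to1$, because $G_s\to G_1$ uniformly. So let $s<1$, $x:=x_s$, $q:=q_x$ and $G:=G_s(x)$. Consider the distribution
$$U(a,y):=P(a,y)q(a|y)^s/G .$$

Stationarity of $x$ reads $\mathrm E_U[A-q(1|E)]=0$. If $o$ denotes the odds $q(1|y)/q(0|y)$, the odds of $U(\cdot|y)$ are $o^{1+s}/x$. They exceed $o$ exactly when $o^s>x$, and $U(\cdot|y)=q(\cdot|y)$ when $o\in\{0,\infty\}$. Hence the pair $(U(1|E),q(1|E))$ satisfies the assumptions of Lemma 9 under $U$.

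Now let $a$ and $y$ denote strings, and extend $P,U,q$ as products. Put $w_c(a):=P(c|a)x^{-|a|}$ and $D_c(y):=\sum_aw_c(a)q(a|y)$. Then $P(a|c,y)=w_c(a)q(a|y)/D_c(y)$, and so
$$e^{-sH_{1+s}(A^n|S,E^n)}=G^n\sum_{a,y,c}U(a,y)P(c|a)\Big(\frac{w_c(a)}{D_c(y)}\Big)^s\le G^n\Big(\sum_c\sum_{a,y}U(a,y)\frac{w_c(a)}{D_c(y)}\Big)^s .$$
Here we used Jensen's inequality and $P(c|a)\le1$. By Lemma 9, the sum over $a,y$ is at most $1$ for each $c$. The right side is therefore at most $G^nN^s$. ∎

## IV. Fixed error correction: Asymptotic case

### A. A converse lemma

To construct a bad code, we take a short harmful message and fill up the rate with random parity checks.

**Lemma 10.** *Let $0\le r_0<r$, $R>0$, $s\in(0,1]$ and $h\in\mathbb R$. Let $T_n$ be a function of $A^n$ with $e^{nr_0+o(n)}$ values. Assume the following.*

1. *$H_{1+s}(A^n|T_n,E^n)\ge n(h-r_0)-o(n)$.*
2. *Every sequence of functions $F_n$ with $n(\bar R-r_0)/\log2+o(n)$ output bits satisfies $I'(F_n(A^n)|T_n,E^n)\ge e^{-ns(h-\bar R)-o(n)}$.*

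*Let $L_n$ be a uniformly random binary matrix with as many rows as the rate $r$ permits for $S_n:=(T_n,L_nA^n)$. With probability tending to one,*
$$\min_fI'(f(A^n)|S_n,E^n)\ge e^{-ns(h-\bar R)-o(n)} .$$

*Proof.* By (4),
$$I'(f(A^n)|S_n,E^n)=I'(f(A^n),L_nA^n|T_n,E^n)-I'(L_nA^n|T_n,E^n).$$
Condition 2, applied to a minimizing sequence, bounds the first term uniformly in $f$ and $L_n$. By condition 1, Proposition 1 and Markov's inequality, the second term is at most $e^{-ns(h-r)+o(n)}$ with probability tending to one. This is exponentially smaller because $R>0$. ∎

*Remark 1.* Suppose Bob's system satisfies $H(A|B)<r-r_0$. With probability tending to one, he can recover $A^n$ from $L_nA^n$ with exponentially small error [1, Sec. VII-B]. Hence the codes of Lemma 10 can be taken to be valid error correcting codes.

### B. Exact exponents

**Theorem 11.** *Let $r,R>0$.*

1. *For a symmetric qubit source, $\mathsf e_{\rm lin}(r,R)\ge\mathsf e_{\rm all}(r,R)\ge\mathsf e_{\rm rand}(\bar R)$.*
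2. *For a bit with classical side information, $\mathsf e_{\rm lin}(r,R)\ge\mathsf e_{\rm rand}(\bar R)$.*

*All these inequalities are equalities when $\mu'(1)\le\bar R<H(A|E)$.*

*Proof.* The inequalities follow from Proposition 1, Theorem 3 and Corollary 6. For the converse, choose $s\in(0,1]$ with $\mu'(s)=\bar R$. Apply Lemma 10 with constant $T_n$, $r_0=0$ and $h=H_{1+s}(A|E)$. Its condition 2 is Proposition 2, and the resulting code is linear. ∎

**Theorem 12.** *For a bit with classical side information and $r,R>0$,*
$$\mathsf e_{\rm all}(r,R)\ge\max_{0\le s\le1}s\big(H^\star_{1+s}(A|E)-\bar R\big). \tag{10}$$
*Equality holds if $\bar R<H(A|E)$ and the maximum is attained at some $s<1$. This includes all rates with $H_2^\star(A|E)\le\bar R<H(A|E)$.*

*Proof.* The inequality follows from Proposition 1 and Theorem 7. If $\bar R<H(A|E)$, the maximum is positive, since $H^\star_{1+s}\to H(A|E)$ as $s\to0$. This gives the last sentence of the theorem and shows that a maximizer $s$ is positive.

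Let $s\in(0,1)$ be a maximizer and put $q:=q_{x_s}$. We apply Lemma 10 with $T_n:=|A^n|$, $r_0=0$ and $h=H^\star_{1+s}$. Condition 1 follows from Theorem 7.

We check condition 2. The function $z\log z-z+1$ is nonnegative, and it is at least $z$ for $z\ge8$. Hence any key $K=F_n(A^n)$ with $M$ values satisfies
$$I'(K|T_n,E^n)\ge\Pr\{MP(K|T_n,E^n)\ge8\}\ge\Pr\{MP(A^n|T_n,E^n)\ge8\}.$$
Since $x_s^{|a|}$ is constant on strings of equal weight,
$$P(a\,|\,T_n=|a|,y)=\frac{q(a|y)}{\sum_{b:|b|=|a|}q(b|y)}\ge q(a|y).$$
So, with $\xi_i:=\log q(A_i|E_i)$,
$$I'(K|T_n,E^n)\ge\Pr\Big\{\sum_i\xi_i\ge-n\bar R+o(n)\Big\}. \tag{11}$$

The moment generating function of $\xi_1$ is $t\mapsto G_t(x_s)$. By Lemma 8 and the optimality of $s$ in (10), its logarithmic derivative at $t=s$ is $-\bar R$. Also $\mathrm E\xi_1\le-H(A|E)<-\bar R$, so $\xi_1$ is not constant. By Cramér's theorem, the right side of (11) has exponent $-\log G_s(x_s)-s\bar R=s(h-\bar R)$. ∎

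*Remark 2.* By Lemma 8 and Appendix B, the equality $H^\star_{1+s}=H_{1+s}$ holds for $s\in(0,1)$ if and only if
$$\sum_y\frac{P(0,y)P(1,y)}{P(y)^{1+s}}\big(P(1,y)^s-P(0,y)^s\big)=0 .$$
If this fails at the maximizer in the equality case of Theorem 12, some nonlinear codes are strictly worse than all linear ones. Without side information, $H^\star_{1+s}=H_{1/(1-s)}$, so (10) coincides with (2).

## V. Linear codes that lose exponent

### A. A quantum eavesdropper

**Theorem 13.** *For every $s\in(0,1)$ there is a source, consisting of a uniform bit and two unitarily equivalent states on $\mathbb C^6$, with the following properties.*

1. *For all sufficiently large odd $m$, the parity $T:=A_1+\dots+A_m\in\mathbb F_2$ satisfies*
$$H_{1+s}(A^m|T,E^m)<mH_{1+s}(A|E)-\log2 .$$
2. *We have $0<\mu'(s)<H(A|E)$. For every $r\in(0,\mu'(s))$ there are key rates $R>0$, with $r+R$ arbitrarily close to $\mu'(s)$, such that*
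$$\mathsf e_{\rm lin}(r,R)<\mathsf e_{\rm rand}(r+R).$$

*For any given Bob with $H(A|B)<r$, the codes in part 2 can be chosen to have exponentially small decoding error.*

Write Eve's states as $W_a=\sigma+(-1)^a\delta>0$. Put
$$\Theta:=\sigma^{-1/2}\delta\sigma^{-1/2},\qquad\tilde W_a:=\sigma^{-\theta/2}W_a\sigma^{-\theta/2},\qquad V:=\tfrac12(\tilde W_0^\alpha-\tilde W_1^\alpha),$$
and consider the real function
$$\phi(t):=\operatorname{Tr}V\sigma^{it}\Theta\sigma^{-it}.$$
For commuting states $\phi$ is a nonnegative constant. The example exploits its oscillation in the noncommuting case.

**Lemma 14.** *If $\inf\phi<-\sup\phi\le0$, then part 1 of Theorem 13 holds.*

*Proof.* Put $\sigma_m:=\sigma^{\otimes m}$, $\delta_m:=\delta^{\otimes m}$ and $\chi(a):=(-1)^{|a|}$. Extend $W_a$ and $\tilde W_a$ to strings by tensor products. With $a$ uniform on $\mathbb F_2^m$,
$$e^{-sH_{1+s}(A^m|T,E^m)}=2^{s-ms}\,\mathrm E_aQ_s\big(W_a\|\sigma_m+\chi(a)\delta_m\big), \tag{12}$$
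whereas $e^{-smH_{1+s}(A|E)}=2^{-ms}\mathrm E_aQ_s(W_a\|\sigma_m)$. The function
$$J(z):=\mathrm E_aQ_s\big(W_a\|\sigma_m+z\chi(a)\delta_m\big)$$
is convex. It thus suffices to show $J'(0)>0$.

Let $X$ be the derivative of $(\sigma_m+z\delta_m)^{-\theta}$ at $z=0$. We have
$$W_a^{1/2}(W_a^{1/2}\sigma_m^{-\theta}W_a^{1/2})^sW_a^{1/2}=\sigma_m^{\theta/2}\tilde W_a^\alpha\sigma_m^{\theta/2},\qquad\mathrm E_a\chi(a)\tilde W_a^\alpha=V^{\otimes m}.$$
Therefore $J'(0)=\alpha\operatorname{Tr}V^{\otimes m}\sigma_m^{\theta/2}X\sigma_m^{\theta/2}$.

Work in an eigenbasis of $\sigma_m$, and let $x_{jk}$ be the logarithm of the ratio of its $j$-th and $k$-th eigenvalues. The divided difference formula for $X$ gives
$$(\sigma_m^{\theta/2}X\sigma_m^{\theta/2})_{jk}=-\frac{\sinh(\theta x_{jk}/2)}{\sinh(x_{jk}/2)}\,(\Theta^{\otimes m})_{jk}.$$
We use the standard Fourier integral
$$\frac{\sinh(\theta x/2)}{\sinh(x/2)}=\int_{\mathbb R}e^{itx}p(t)\,dt,\qquad p(t):=\frac{\sin\pi\theta}{\cosh2\pi t+\cos\pi\theta}>0 .$$
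The trace factorizes under the integral, and we obtain
$$J'(0)=-\alpha\int_{\mathbb R}p(t)\,\phi(t)^m\,dt .$$
Choose $b$ with $\sup\phi<b<-\inf\phi$. For odd $m$, the integral is at most
$$\theta(\sup\phi)^m-b^m\int_{\{\phi<-b\}}p(t)\,dt ,$$
which is negative for large $m$. ∎

**Lemma 15.** *For every $s\in(0,1)$ there are unitarily equivalent states $W_0,W_1>0$ on $\mathbb C^6$ with $\inf\phi<-\sup\phi<0$.*

The construction is given in Appendix C.

*Proof of Theorem 13.* Part 1 follows from Lemmas 14 and 15.

For part 2, note that $0<\|\Theta\|<1$ and
$$\lim_{t\to\infty}\mu(t)/t=\log2-\log(1+\|\Theta\|)>0 .$$
We have $0<W_a\le(1+\|\Theta\|)\sigma$, and equality is excluded by the traces. Operator monotonicity of the logarithm gives $D(W_a\|\sigma)<\log(1+\|\Theta\|)$. So $\mu'(0)$ exceeds the above limit. Hence $\mu$ is not linear, and $0<\mu'(s)<H(A|E)$.

Define
$$\mu_m(t):=\frac tm\big(H_{1+t}(A^m|T,E^m)+\log2\big),\qquad\bar R_m:=\mu_m'(s).$$
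The matrices $\sigma_m\pm\delta_m$ lie between $(1-\|\Theta\|^m)\sigma_m$ and $(1+\|\Theta\|^m)\sigma_m$. By (12), which holds at every order, $\mu_m\to\mu$ pointwise. Concavity then gives $\bar R_m\to\mu'(s)$.

Fix a large odd $m$ such that part 1 holds, $\mu_m$ is not linear, and
$$r_0:=(\log2)/m<r<\bar R_m .$$
Put $R:=\bar R_m-r$. Let $T_n$ consist of the parities of $\lfloor n/m\rfloor$ disjoint blocks of length $m$, together with the remaining bits.

We apply Lemma 10 with $h=\mu_m(s)/s$. Condition 1 holds by additivity. Condition 2 is Proposition 2 for the source $A^m$ with side information $(T,E^m)$. The resulting code is linear, so part 1 gives
$$\mathsf e_{\rm lin}(r,R)\le\mu_m(s)-s\bar R_m<\mu(s)-s\bar R_m\le\mathsf e_{\rm rand}(\bar R_m).$$
The claim on Bob follows from Remark 1 once $r_0<r-H(A|B)$. ∎

### B. The largest possible loss

By (5), fixing the code costs at most half of the exponent. This cost occurs once the bits are dependent within pairs. The single-shot bounds in [1, Sec. VII] apply to $\mathbb F_2$-linear codes on $(\mathbb F_2^2)^n$, so $\mathsf e_{\rm G}$ and $\mathsf e_{\rm H}$ keep their meaning here.

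**Theorem 16.** *Let $E$ be trivial, and let $A=(A',A'')\in\mathbb F_2^2$ have probabilities*
$$P(0,0)=p:=\sqrt2-1,\qquad P(0,1)=0,\qquad P(1,0)=P(1,1)=p/\sqrt2 .$$
*For $r=\log2$ and $R=\frac12\log2$,*
$$\mathsf e_{\rm lin}(r,R)=\mathsf e_{\rm G}(\bar R)=\tfrac12\mathsf e_{\rm H}(\bar R)=\tfrac12\mathsf e_{\rm rand}(\bar R)=\log(1+\sqrt2)-\tfrac54\log2>0 .$$

*Proof.* Denote the last quantity by $\mathsf e_0$. For the source $A$,
$$\mu(1)=-\log(2p^2),\qquad\mu'(1)=-\log p+\tfrac14\log2=\bar R+\mathsf e_0 .$$
So the maximum in (1) is attained at $s=1$. This gives $\mathsf e_{\rm rand}=\mathsf e_{\rm H}=2\mathsf e_{\rm G}=2\mathsf e_0$, and (5) gives $\mathsf e_{\rm lin}\ge\mathsf e_0$.

Conversely, take the linear code $S=A'^n$. The function
$$tH_{1+t}(A|A')=-\log\big(p(1+2^{1/2-t})\big)$$
has derivative $R$ at $t=1/2$. Proposition 2 yields $\mathsf e_{\rm lin}\le-\log(2p)-R/2=\mathsf e_0$. ∎

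## VI. Conclusion

For i.i.d. bits, the fixed-code exponent of [1] can be raised to the random-code exponent in two cases: arbitrary codes for symmetric qubit sources, and linear codes with classical side information. Above the critical rate it cannot be raised further. The same improvement is impossible for general quantum side information, even with uniform bits and linear codes. For pairs of bits, there is an example in which the exponent of [1] cannot be raised at all.

We have not determined the worst-case exponents at low rates, or for general quantum side information. Our quantum example also needs $s<1$. Whether (3) holds at order 2 for every binary linear code and every i.i.d. binary c-q source remains open.

## Appendix A: Proof of Lemma 5

Put $B:=\hat\sigma^{\theta/2}\Omega^{-\theta/2}$ and $D:=\hat\sigma^{1/\alpha}$, so that $\hat\sigma^\theta=D^s$. Since $(BB^\dagger)^\alpha=B(B^\dagger B)^sB^\dagger$, the left side equals
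$$\operatorname{Tr}\Omega^{1-\theta}(\Omega^{-\theta/2}D^s\Omega^{-\theta/2})^s .$$
Write $\Omega=\sum_k\lambda_k|v_k\rangle\langle v_k|$. We apply $\langle v|X^s|v\rangle\le\langle v|X|v\rangle^s$ twice and use $\theta\alpha=s$. This bounds the trace by
$$\sum_k\lambda_k^{1-s}\langle v_k|D|v_k\rangle^{s^2}=\sum_k(\lambda_k^{1/\alpha})^{1-s^2}\langle v_k|D|v_k\rangle^{s^2}\le(\operatorname{Tr}\Omega^{1/\alpha})^{1-s^2}(\operatorname{Tr}D)^{s^2},$$
where the last step is Hölder's inequality. Finally, $\operatorname{Tr}\Omega^{1/\alpha}\le\operatorname{Tr}D$, because $x^{1/\alpha}$ is concave and $\hat\sigma$ is the diagonal part of $\Omega$. ∎

## Appendix B: Proof of Lemma 8

Only the values $y$ with $P(0,y)P(1,y)>0$ contribute to $G_s'$. Such values exist because $H(A|E)>0$. For them, put $z_y:=P(1,y)/P(0,y)$. Differentiation gives
$$xG_s'(x)=sx^s\sum_y\frac{P(1,y)}{(1+xz_y)^{1+s}}\,(z_y^s-x^{1-s}).$$
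Thus $G_s'(x)$ has the sign of $\mathrm E_{\pi_x}z_y^s-x^{1-s}$, where $\pi_x(y)\propto P(1,y)(1+xz_y)^{-1-s}$.

For $x'>x$, the ratio $\pi_{x'}/\pi_x$ is decreasing in $z_y$. So $\mathrm E_{\pi_x}z_y^s$ is nonincreasing in $x$. It also lies between two positive constants. Hence $\mathrm E_{\pi_x}z_y^s-x^{1-s}$ has a strictly negative derivative and changes sign exactly once, from positive to negative. Smoothness of the zero follows from the implicit function theorem. ∎

## Appendix C: Proof of Lemma 15

The function $\phi$ is additive under direct sums of pairs $(\sigma,\delta)$. It is multiplied by $\eta$ when $(\sigma,\delta)$ is multiplied by $\eta>0$. We may therefore build two unnormalized blocks and normalize at the end.

*The four-dimensional block.* On the basis $|0\rangle,\dots,|3\rangle$, take $\sigma=\mathrm{diag}(1,e,e^2,e^3)$ and $\delta=\sigma^{\theta/2}\Delta\sigma^{\theta/2}$, where
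$$\Delta:=\epsilon\big(|0\rangle\langle1|+|1\rangle\langle2|+|2\rangle\langle3|+i|3\rangle\langle0|\big)+\text{h.c.}$$
For small $\epsilon>0$ we have $\sigma\pm\delta>0$. Put $d_j:=e^{j/\alpha}$ and $\lambda:=e^{-1/(2\alpha)}$. Then $\tilde W_a=\mathrm{diag}(d_j)+(-1)^a\Delta$, and the function of this block is
$$\phi_1(t)=\sum_{j,k}\lambda^{j+k}\Delta_{jk}V_{kj}\,e^{it(j-k)} .$$
Only the frequencies $\pm1$ and $\pm3$ occur. Hence $\phi_1(t+\pi)=-\phi_1(t)$.

Let $\psi^{[1]}$ and $\psi^{[3]}$ be the first and third divided differences of $\psi(x)=x^\alpha$. The matrix $V$ consists of the odd terms in the Taylor expansion of $\psi(\mathrm{diag}(d_j)+\Delta)$. So
$$V_{kj}=\psi^{[1]}(d_k,d_j)\Delta_{kj}+\sum_{l,l'}\psi^{[3]}(d_k,d_l,d_{l'},d_j)\Delta_{kl}\Delta_{ll'}\Delta_{l'j}+O(\epsilon^5).$$
As $\epsilon\to0$, the trigonometric polynomial $\phi_1/\epsilon^2$ therefore converges to $b_1\cos t+b_3\cos3t$ with $b_1,b_3>0$. The limit has a unique maximizer modulo $2\pi$, at $t=0$, and this maximum is nondegenerate. For small $\epsilon$, it follows that $\phi_1$ has a unique maximizer $t_*$ modulo $2\pi$, with $|t_*|<\pi/4$. Its unique minimizer is $t_*+\pi$.

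We claim that $t_*\ne0$. We have
$$\phi_1'(0)=-\sum_{j,k}(j-k)\lambda^{j+k}\operatorname{Im}(\Delta_{jk}V_{kj}).$$
The terms of order $\epsilon^2$ in $\Delta_{jk}V_{kj}$ are real. At order $\epsilon^4$, the product $\Delta_{jk}\Delta_{kl}\Delta_{ll'}\Delta_{l'j}$ is real unless the walk goes once around the cycle. It equals $i\epsilon^4$ in the direction $0\to1\to2\to3\to0$, and $-i\epsilon^4$ in the reverse direction. Over the four forward edges,
$$\sum(j-k)\lambda^{j+k}=-\lambda-\lambda^3-\lambda^5+3\lambda^3=-\lambda(1-\lambda^2)^2 .$$
The two directions contribute equally, and thus
$$\phi_1'(0)=2\epsilon^4\,\psi^{[3]}(d_0,d_1,d_2,d_3)\,\lambda(1-\lambda^2)^2+O(\epsilon^6).$$
Since $1<\alpha<2$, we have $\psi'''<0$ and hence $\psi^{[3]}<0$. This proves the claim for small $\epsilon$. We fix such an $\epsilon$, and choose a positive integer $\ell$ with $\cos(2\ell t_*)<0$.

*The two-dimensional block.* Take $\sigma=\eta\,\mathrm{diag}(1,e^{2\ell})$ and $\Theta=\frac12\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. By (6), $V=\kappa\,\sigma^{-\theta/2}\delta\sigma^{-\theta/2}$ with $\kappa>0$. So this block contributes $\eta b\cos(2\ell t)$, where $b>0$ does not depend on $\eta$.

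*The direct sum.* We now have $\phi(t)=\phi_1(t)+\eta b\cos(2\ell t)$. The added term takes the same negative value at $t_*$ and at $t_*+\pi$. As $\eta\to0$,
$$\max\phi=\phi_1(t_*)+\eta b\cos(2\ell t_*)+o(\eta),\qquad\min\phi=-\phi_1(t_*)+\eta b\cos(2\ell t_*)+o(\eta).$$
Hence $\min\phi<-\max\phi<0$ for small $\eta$. Conjugation by $\mathrm{diag}(1,-1,1,-1,1,-1)$ fixes $\sigma$ and reverses the sign of $\delta$, so $W_0$ and $W_1$ are unitarily equivalent. Dividing by $\operatorname{Tr}\sigma$ completes the construction. ∎
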